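# Projection-Free Online Optimization over the Nuclear Norm Ball with Minimax Regret in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a deterministic algorithm for online convex optimization over the nuclear norm ball and the spectrahedron. Its amortized cost per round is nearly linear in the number of matrix entries, and every iterate is exactly feasible. For any fixed $\kappa>0$, its regret is at most $(1+\kappa)\gamma L\sqrt T$, where $\gamma$ is the radius of the set and $L$ bounds the Frobenius norms of the subgradients. On the nuclear norm ball this is within a factor $1+\kappa$ of the minimax value. The losses can be nonsmooth and adaptively chosen, and no rank assumption is made. By comparison, projected subgradient descent computes a full spectral decomposition in each round, and online Frank-Wolfe has a regret bound of order $T^{3/4}$. As a consequence, nonsmooth problems with functional constraints over these sets can be solved in $\mathcal O(\epsilon^{-2})$ iterations of nearly linear amortized cost, with all subgradients taken inside the set. The method splits a matrix exponential into spectral windows and recomputes a window of rank $r$ only once in $r$ steps.

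## 1 Introduction

Let $\mathbb V$ be a space of real matrices with the Frobenius inner product, and let $N$ be the number of entries of a matrix in $\mathbb V$. Fix $\gamma>0$. The feasible set $\mathcal X\subseteq\mathbb V$ is either the *nuclear norm ball* or the *spectrahedron*:

$$\{x\in\mathbb R^{d_1\times d_2}:\|x\|_*\le\gamma\}\qquad\text{or}\qquad\{x\in\mathbb S^n:x\succeq0,\ \operatorname{tr}x=\gamma\}.$$

We study two problems over $\mathcal X$. The first is online. In each round $t\in\{1,\dots,T\}$ the algorithm chooses $x_t$ and then receives $g_t\in\mathbb V$, which may depend on $x_t$:

$$\begin{aligned}\text{Minimize:}\quad&\mathrm{Reg}_T:=\max_{u\in\mathcal X}\sum_{t=1}^T\langle g_t,x_t-u\rangle\\ \text{Subject to:}\quad&x_t\in\mathcal X\quad\forall t\in\{1,\dots,T\}.\end{aligned}\tag{P1}$$

If $g_t$ is a subgradient at $x_t$ of a convex loss $f_t$, then $\mathrm{Reg}_T$ bounds the usual regret. The second problem is a convex program with possibly nonsmooth functions:

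$$\begin{aligned}\text{Minimize:}\quad&f(x)\\ \text{Subject to:}\quad&h_i(x)\le0\quad\forall i\in\{1,\dots,m\}\\&x\in\mathcal X.\end{aligned}\tag{P2}$$

When $\|g_t\|\le L$, projected subgradient descent has regret at most $\gamma L\sqrt T$ [2, 3]. Each projection requires a full spectral decomposition. For $n\times n$ matrices this takes about $n^3$ operations, or $n^\omega$ with fast matrix multiplication, while the rest of the step takes $n^2$. This gap is a standard motivation for projection-free methods. We show that it can be closed, up to logarithmic factors, while keeping both feasibility and the regret bound.

### 1.1 Prior Work

Hazan and Kale [4] introduced online Frank-Wolfe, with the nuclear norm ball as a leading example. It calls a Linear Minimization Oracle (LMO) once per round and has regret $\mathcal O(T^{3/4})$. For smooth losses the exponent improves to $2/3$ [5]. Recent lower bounds show that $T^{3/4}$ cannot be improved for a general set accessed through a constant number of LMO calls per round [6, 7, 8]. A better method must therefore use more about the set.

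Offline, Thekumparampil et al. [9] reach accuracy $\epsilon$ with $\mathcal O(\epsilon^{-2})$ subgradients and LMO calls. Asgari and Neely [1] obtain the same counts with functional constraints, by separating a feasible variable from an auxiliary one. Both methods query subgradients outside $\mathcal X$. The standard alternative with feasible queries approximates each projection by Frank-Wolfe and uses $\mathcal O(\epsilon^{-4})$ LMO calls (see [9]). Asgari and Neely ask whether their subgradient queries can be kept inside $\mathcal X$, and how their approach extends to online problems. They also stress that the cost of an LMO call matters. On the nuclear norm ball, their Lanczos estimates give a total of $\tilde{\mathcal O}(N\epsilon^{-5/2})$ operations. These questions are the starting point of the present paper.

Another line of work accelerates matrix multiplicative weights [10, 11] and related methods by playing random matrices of low rank [12, 13, 14]. The method of Carmon et al. [14] has regret $\mathcal O(\sqrt{T\log n})$ with $\tilde{\mathcal O}(T^{1/4})$ matrix-vector products per round. It needs only an operator norm bound on the gains. However, it requires the current gain to be conditionally independent of the current action, and a subgradient taken at that action does not satisfy this. The goal of $\mathcal O(n^2)$ work per round for linear losses was posed in [15].

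#### 1.1.1 Other Projection-Free Methods

Methods based on membership or separation oracles attain regret of order $\sqrt T$ [16, 17]. Their bounds involve the ratio of the outer and inner radii of the set, which here grows polynomially with the dimension. Also, the usual membership test for the nuclear norm ball computes all singular values.

Projections themselves become cheap under additional structure, such as a suitable low-rank solution [18] or rank-one subgradients [19]. We assume neither.

### 1.2 Our Contribution

Theorem 1 gives a deterministic algorithm for (P1) that compares with earlier methods as follows.

| Method | Regret | Losses | Amortized work per round |
|---|---|---|---|
| Projected descent [2] | $\gamma L\sqrt T$ | convex | full decomposition |
| Online Frank-Wolfe [4] | order $T^{3/4}$ | convex | one LMO call |
| Perturbed leader [5] | order $T^{2/3}$ | smooth convex | one LMO call |
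| Rank-one sketch [14] | order $\sqrt{T\log n}$ | linear, independent of the current action | $\tilde{\mathcal O}(NT^{1/4})$ |
| **Theorem 1** | $(1+\kappa)\gamma L\sqrt T$ | convex | $\tilde{\mathcal O}(N/\kappa^2)$ |

Reading $g_t$ already takes $N$ operations, so the running time is optimal up to logarithms. We know of no earlier algorithm, even a randomized one, that combines feasibility, regret $\tilde{\mathcal O}(\gamma L\sqrt T)$ and nearly linear time for general convex losses on these sets.

Theorem 2 solves (P2) with $\mathcal O(\epsilon^{-2})$ oracle queries, all inside $\mathcal X$, and $\tilde{\mathcal O}(N\epsilon^{-2})$ further operations. It does not assume that a Lagrange multiplier exists. Together, the theorems answer the two questions of [1] for these sets.

The main new idea is a lazy form of matrix multiplicative weights that stays feasible and tracks the exact iterate in Frobenius norm. Several supporting ideas come from earlier work:

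- The outer loop adapts the separation in [1] and the constraint reduction of Cutkosky and Orabona [20].
- The linear algebra uses the rank-one update of Gu and Eisenstat [21], fast Cauchy products [22], a deterministic sketch in the spirit of Liberty [23], and the subspace correction of Shepard et al. [24].
- Schedules that perform larger updates less often appear in interior-point methods [25] and dynamic trace estimation [26].
- Functional constraints are handled by Polyak's switching rule [27].

### 1.3 Applications

The result is most relevant when subgradients are cheap but have high rank. In robust matrix recovery with an entrywise $l_1$ loss, a subgradient is a sign matrix. It takes linear time to compute and typically has full rank. Fused Lasso constraints on a coefficient matrix behave similarly. The projection dominates the cost of projected descent in such problems.

Feasible queries matter when a loss is available only on $\mathcal X$, for example when it is defined on density matrices, or when each iterate is a decision that must be implemented.

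### 1.4 Notation

The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The symmetric $n\times n$ matrices form $\mathbb S^n$, and scalar functions act on them through their eigenvalues. We write $[s]_+=\max\{s,0\}$, and $P^\perp=I-P$ for an orthogonal projector $P$. The symbol $\tilde{\mathcal O}$ hides a fixed polynomial in the logarithms of the dimensions, the horizon and $1/\kappa$.

We use Weyl's eigenvalue perturbation inequality and the following standard facts for $A,B\in\mathbb S^n$ [28].

- **(F1)** If $\phi$ is $\ell$-Lipschitz, then $\|\phi(A)-\phi(B)\|\le\ell\|A-B\|$.
- **(F2)** (Golden-Thompson) $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- **(F3)** (Davis-Kahan) Let $P$ and $P'$ be the spectral projectors of $A$ on $(\tau,\infty)$ and of $B$ on $(\tau',\infty)$, where $\tau'>\tau$. Then $\|P^\perp P'\|_{\rm op}\le\|A-B\|_{\rm op}/(\tau'-\tau)$.

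## 2 Formulation and Problem Separation

For the nuclear norm ball, we take $d_1\le d_2$ without loss of generality.

**Assumption 1.** In (P1), the horizon $T$ and a bound $L$ with $\|g_t\|\le L$ are known. Both $g_t$ and $x_t$ are explicit arrays.

**Assumption 2.** Computation uses exact real numbers. An arithmetic operation, comparison, square root, scalar exponential or scalar logarithm has unit cost. No eigenvalue oracle is assumed.

**Assumption 3.** In (P2), the functions $f,h_i:\mathcal X\to\mathbb R$ are convex, and an optimal solution $x^*$ exists. Given $x\in\mathcal X$, an oracle returns $h(x)=(h_1(x),\dots,h_m(x))$ and random matrices $s_0,\dots,s_m\in\mathbb V$. Conditionally on the past, their means are subgradients at $x$ of $f,h_1,\dots,h_m$. Almost surely, $\|s_0\|\le L$ and $\sum_{i=1}^m\|s_i\|^2\le G^2$, for known $L,G>0$.

Assumption 3 is used only in Theorem 2. It bounds $s_0$ almost surely, whereas [1] bounds only its second moment.

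**Remark 1.** On the nuclear norm ball with $d_2\ge3$, no algorithm can guarantee regret below $\gamma L\sqrt T$. Following [3], take $g_t=Le_1v_t^\top$, where $v_t$ is a unit vector orthogonal to the first row of $x_t$ and to $v_1+\dots+v_{t-1}$. Then $\langle g_t,x_t\rangle=0$ for all $t$, while $\|\sum_tg_t\|_{\rm op}=L\sqrt T$.

### 2.1 Problem Separation

Rescale (P1) so that $\gamma=L=1$. We use an unconstrained variable $y_t\in\mathbb V$ with $y_1=0$, together with $K$ feasible points $x_{t,1},\dots,x_{t,K}$ in each round. With $\alpha=1/\sqrt T$, define

$$q_{t,k}=\frac{y_t-x_{t,k}}{\max\{\alpha,\|y_t-x_{t,k}\|\}},\tag{1}$$

$$x_t=\frac1K\sum_{k=1}^Kx_{t,k},\qquad q_t=\frac1K\sum_{k=1}^Kq_{t,k},\qquad y_{t+1}=y_t-\alpha(g_t+q_t).\tag{2}$$

**Lemma 1 (Separation).** *For any points $x_{t,k}\in\mathcal X$,*

$$\mathrm{Reg}_T\le\sqrt T+\frac1K\max_{u\in\mathcal X}\sum_{t=1}^T\sum_{k=1}^K\langle q_{t,k},u-x_{t,k}\rangle.$$

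*Proof.* Fix $t,k$ and write $g,y,x,q$ for $g_t,y_t,x_{t,k},q_{t,k}$. By (1), $y-x=(\alpha+b)q$ with $b\ge0$, and $b>0$ only if $\|q\|=1$. Since $\|g\|\le1$, we have $b\langle g+q,q\rangle\ge0$. Hence

$$\langle g+q,x-y\rangle\le-\alpha\langle g+q,q\rangle=\frac\alpha2\left(\|g\|^2-\|q\|^2-\|g+q\|^2\right)\le\frac\alpha2-\frac\alpha2\|g+q\|^2.$$

For $u\in\mathcal X$ it follows that

$$\langle g,x-u\rangle\le\langle g+q,y-u\rangle-\frac\alpha2\|g+q\|^2+\frac\alpha2+\langle q,u-x\rangle.$$

Average over $k$ and use convexity of $\|\cdot\|^2$ together with (2):

$$\langle g_t,x_t-u\rangle\le\frac{\|y_t-u\|^2-\|y_{t+1}-u\|^2}{2\alpha}+\frac\alpha2+\frac1K\sum_{k=1}^K\langle q_{t,k},u-x_{t,k}\rangle.$$

Summing over $t$ and using $\|u\|\le1$ proves the claim. ∎

The maximum in Lemma 1 is the regret of an *inner learner* over $M=KT$ steps. Because it is divided by $K$, logarithmic factors in this regret can be moved into the running time.

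Both sets lead to the same inner problem. For $d\le n$, let $\mathbb A\subseteq\mathbb S^n$ consist of the matrices whose lower right $(n-d)\times(n-d)$ block is zero. Such a matrix is determined by its first $d$ rows and has rank at most $2d$. Let $\mathcal S=\{X\succeq0:\operatorname{tr}X\le1\}$. At step $j\in\{0,\dots,M-1\}$, the learner reports the first $d$ rows of a matrix $X_j$. It then receives a gain $A_j\in\mathbb A$ with $\|A_j\|\le1$:

$$\begin{aligned}\text{Minimize:}\quad&\mathcal R_M:=\max_{U\in\mathcal S}\sum_{j=0}^{M-1}\langle A_j,U-X_j\rangle\\ \text{Subject to:}\quad&X_j\in\mathcal S\quad\forall j.\end{aligned}\tag{P3}$$

For the nuclear norm ball, take $n=d_1+d_2$ and $d=d_1$. Convert gains and actions by

$$A=\frac1{\sqrt2}\begin{pmatrix}0&q\\q^\top&0\end{pmatrix},\qquad x=2X_{12},\tag{3}$$

where $X_{12}$ is the upper right $d_1\times d_2$ block. A unit vector $(v,w)$ satisfies $\|2vw^\top\|_*\le1$, so $\|x\|_*\le\operatorname{tr}X\le1$. Also $\langle q,x\rangle=\sqrt2\langle A,X\rangle$ and $\|\sum q\|_{\rm op}=\sqrt2\,\lambda_{\max}(\sum A)$.

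For the spectrahedron, take $d=n$ and

$$A=q-\frac{\operatorname{tr}q}{n}I,\qquad x=X+\frac{1-\operatorname{tr}X}{n}I.\tag{4}$$

Then $x\in\mathcal X$, and $\langle q,u-x\rangle=\langle A,u-X\rangle$ for every $u\in\mathcal X$.

In both cases $\|A\|\le\|q\|\le1$ and $nd\le2N$. Lemma 1 gives

$$\mathrm{Reg}_T\le\sqrt T+\sqrt2\,\mathcal R_M/K.\tag{5}$$

### 2.2 Algorithm Intuition

Define

$$\eta=1/\sqrt M,\qquad H_j=\eta\sum_{i<j}A_i,\qquad\phi(s)=e^s\,[1-|s|]_+.$$

The function $\phi$ is nonnegative, $3$-Lipschitz, and zero outside $(-1,1)$. Matrix multiplicative weights plays $e^{H_j-\theta I}$ for a normalizing scalar $\theta$. The integer shifts of $[1-|s|]_+$ sum to one, so

$$e^{H_j-\theta I}=\sum_{a\in\mathbb Z}e^{a-\theta}\,\phi(H_j-aI).\tag{6}$$

Call $\phi(H_j-aI)$ the *window* at $a$. By (F1), a window moves by at most $3\eta$ per step. If $H_j$ has $r$ eigenvalues near or above $a$, the trace constraint forces the weight $e^{a-\theta}$ to be $\mathcal O(1/r)$. The window can then be frozen for $r$ steps with a weighted error of $\mathcal O(\eta)$. If it can be computed in $\tilde{\mathcal O}(ndr)$ operations, its amortized cost is nearly linear.

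Three difficulties remain.

1. Windows frozen at different times can have too large a total trace. We shave each window when it is computed, so that its trace stays below that of the true window throughout its lifetime.
2. The exact normalizer depends on the whole spectrum. We replace it by an upper bound that is updated from the observed gains.
3. The standard Lanczos bound for resolving a window grows polynomially with $M$. We instead maintain a diagonalized approximation of $H_j$ and refine only the part that is needed.

## 3 The New Algorithm

The algorithm uses two routines. The first is described by the following lemma, which is proved in Section 4.

**Lemma 2 (Window routine).** *There is a deterministic data structure that processes $A_0,\dots,A_{M-1}$ in $\tilde{\mathcal O}(ndM)$ total operations, uses $\tilde{\mathcal O}(nd)$ memory, and answers the following query at any step $j$. Given an integer $a\ge4$, $\mathrm{Window}(a)$ returns an integer $r$ with $1\le r\le\min\{M,2d\}$ and a matrix $F\succeq0$ of rank at most $r$. The matrix is given by its nonzero eigenvalues and orthonormal eigenvectors. Moreover:*

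*(i) $\|F-\phi(H_j-aI)\|\le3\eta$.*

*(ii) If $r\ge2$, then at least $r$ eigenvalues of $H_j$ are at least $a-3$.*

*(iii) The query takes $\tilde{\mathcal O}(ndr)$ operations.*

The second routine is $\mathrm{Shave}(F,\rho)$, defined for $F\succeq0$ and $\rho>0$. It returns $0$ if $\|F\|\le\rho$. Otherwise it returns $Y=[F-\tau I]_+$, where $\tau>0$ is chosen so that $\|F-Y\|=\rho$. The value $\tau$ solves $\sum_i\min\{\lambda_i(F),\tau\}^2=\rho^2$ and is found by sorting the eigenvalues.

**Algorithm 1: Outer loop (with $\gamma=L=1$)**

1. Set $y_1=0$ and start Algorithm 2 with $M=KT$.
2. For $t=1,\dots,T$:
   - For $k=1,\dots,K$: obtain the next action $x_{t,k}$ from Algorithm 2, compute $q_{t,k}$ by (1), and return it as the gain. Actions and gains are converted by (3) or (4).
   - Play $x_t$, receive $g_t$, and compute $y_{t+1}$, as in (2).

**Algorithm 2: Lazy spectral windows**

Begin with no records. For $j=0,\dots,M-1$:

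1. Delete expired records. A record of size $r$ created at step $s$ is *live* at steps $s,\dots,s+r-1$.
2. Form the active set $\mathcal W_j=\{a\in\mathbb Z:\theta_j-\log M-1<a<\theta_j+1\}$.
3. For each $a\in\mathcal W_j$ without a live record, compute $(r,F)=\mathrm{Window}(a)$ and $Y_a=\mathrm{Shave}(F,3\eta r)$. Store the first $d$ rows of $Y_a$ as a record of size $r$.
4. Report the first $d$ rows of $X_j=\sum_{a\in\mathcal W_j}e^{a-\theta_j}Y_a$.
5. Receive $A_j$, pass it to the data structure, and set $\theta_{j+1}=\theta_j+\eta\langle A_j,X_j\rangle+\Gamma\eta^2$.

**Parameter Selection.** Set

$$\theta_0=\log(n+e^5M),\qquad\Gamma=331(\log M+3).$$

Given $\kappa\in(0,1]$, let $K$ be the smallest power of two for which $M=KT$ gives

$$K\ge2(\theta_0+\Gamma)^2/\kappa^2.\tag{7}$$

Since $\theta_0+\Gamma=\mathcal O(\log(2nM))$, we have $K=\mathcal O(\kappa^{-2}\log^2(2nT/\kappa))$.

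**Theorem 1 (Regret and running time).** *Under Assumptions 1 and 2, Algorithm 1 is deterministic and, after undoing the rescaling, satisfies $x_t\in\mathcal X$ for every $t$. For every sequence $g_1,\dots,g_T$,*

$$\mathrm{Reg}_T\le(1+\kappa)\gamma L\sqrt T.$$

*It uses $\tilde{\mathcal O}(NT/\kappa^2)$ operations in total and $\tilde{\mathcal O}(N)$ memory.*

To solve (P2), fix $\zeta\in(0,1)$ and put

$$\epsilon_T=\gamma\left(2+\sqrt{8\log(1/\zeta)}\right)/\sqrt T.$$

Run Algorithm 1 with $\kappa=1$ and gradient bound $1$. In round $t$, query the oracle at $x_t$ and let $v_t=\|[h(x_t)]_+\|_2$. Call the round *productive* if $v_t\le G\epsilon_T$. Use

$$g_t=\frac{s_0}{L}\ \text{ in productive rounds},\qquad g_t=\frac1{Gv_t}\sum_{i=1}^m[h_i(x_t)]_+\,s_i\ \text{ otherwise}.\tag{8}$$

**Theorem 2 (Objective gap and constraint violation).** *Under Assumptions 2 and 3, with probability at least $1-\zeta$ there is a productive round, and the average $\bar x\in\mathcal X$ of the productive iterates satisfies*

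$$f(\bar x)-f(x^*)\le L\epsilon_T,\qquad\|[h(\bar x)]_+\|_2\le G\epsilon_T.$$

*All $T$ oracle queries lie in $\mathcal X$. Apart from these queries and the formation of (8), the method uses $\tilde{\mathcal O}(NT)$ operations. With exact subgradients one can take $\epsilon_T=2\gamma/\sqrt T$, and the conclusion always holds.*

Theorem 1 is proved below from Lemma 2. Theorem 2 is proved in Appendix A.

### 3.1 Record Update Analysis

**Lemma 3 (Shaving).** *Let $Y=\mathrm{Shave}(F,\rho)$. Then $Y\succeq0$, and every $Y'\succeq0$ with $\|Y'-F\|\le\rho$ satisfies*

$$\operatorname{tr}Y\le\operatorname{tr}Y',\qquad\|Y-Y'\|\le2\rho.$$

*Proof.* By construction $Y\succeq0$ and $\|Y-F\|\le\rho$, which gives the distance bound. The trace bound is immediate if $\|F\|\le\rho$. Otherwise put $E=F-Y$. Then $E\preceq\tau I$, $\|E\|=\rho$, and $\langle E,Y\rangle=\tau\operatorname{tr}Y$. Therefore

$$\tau\operatorname{tr}Y'\ge\langle E,Y'\rangle\ge\langle E,F\rangle-\rho^2=\langle E,Y\rangle=\tau\operatorname{tr}Y.\qquad∎$$

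The analysis maintains the invariant

$$e^5M+\operatorname{tr}e^{H_j}\le e^{\theta_j}.\tag{9}$$

It implies $\lambda_{\max}(H_j)\le\theta_j$ and $\theta_j\ge\log M+5$. In particular, every active index exceeds $4$, as Lemma 2 requires.

We also use the fact that a large group of eigenvalues moves slowly. Suppose $w_1,\dots,w_k$ are orthonormal eigenvectors of $H_s$ with eigenvalues at least $a-3$. The projector onto their span has norm $\sqrt k$, and $\|H_j-H_s\|\le\eta|j-s|$. Thus, for every $j$,

$$\frac1k\sum_{i=1}^kw_i^\top H_jw_i\ge a-3-\frac{\eta|j-s|}{\sqrt k}.\tag{10}$$

**Lemma 4 (Feasibility and tracking).** *If (9) holds at steps $0,\dots,j$, then*

$$X_j\in\mathcal S,\qquad\|X_j-e^{H_j-\theta_jI}\|\le(\Gamma-1)\eta.$$

*Proof.* Fix $a\in\mathcal W_j$. Suppose its record has size $r$ and was created at step $s$ from the matrix $F$. Since $j-s\le r-1$, Lemma 2(i) and (F1) give $\|F-\phi(H_j-aI)\|\le3\eta r$. Lemma 3 then gives

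$$\operatorname{tr}Y_a\le\operatorname{tr}\phi(H_j-aI),\qquad\|Y_a-\phi(H_j-aI)\|\le6\eta r.\tag{11}$$

The first inequality, (6) and (9) imply $\operatorname{tr}X_j\le\operatorname{tr}e^{H_j-\theta_jI}\le1$. Each $Y_a$ is positive semidefinite, so $X_j\in\mathcal S$.

Next we show that

$$r\,e^{a-\theta_j}\le e^4.\tag{12}$$

For $r=1$ this follows from $a<\theta_j+1$. For $r\ge2$, Lemma 2(ii) lets us apply (10) with $k=r$. Its right side is at least $a-3-\eta\sqrt r\ge a-4$, because $r\le M$. Two applications of Jensen's inequality give

$$e^{\theta_j}\ge\sum_{i=1}^rw_i^\top e^{H_j}w_i\ge\sum_{i=1}^re^{w_i^\top H_jw_i}\ge re^{a-4},$$

which proves (12).

By (11) and (12), each active window contributes an error of at most $6e^4\eta\le330\eta$. There are at most $\log M+3$ active windows.

It remains to bound the inactive terms of (6). Those with $a\ge\theta_j+1$ vanish, since $\lambda_{\max}(H_j)\le\theta_j$. Those with $a\le\theta_j-\log M-1$ involve only eigenvalues below $\theta_j-\log M$. Their sum is positive semidefinite, with operator norm at most $1/M$ and trace at most $1$. Its Frobenius norm is therefore at most $\eta$. The total error is at most $(330(\log M+3)+1)\eta\le(\Gamma-1)\eta$. ∎

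### 3.2 Algorithm Analysis

**Lemma 5 (Inner regret).** *The invariant (9) holds for $j=0,\dots,M$, and $\mathcal R_M\le(\theta_0+\Gamma)\sqrt M$.*

*Proof.* At $j=0$, (9) holds with equality. Suppose it holds through step $j$. Since $\|A_j\|_{\rm op}\le1$ and $\eta\le1$, we have $e^{\eta A_j}\preceq I+\eta A_j+\eta^2I$. Hence

$$\begin{aligned}e^{-\theta_j}\left(e^5M+\operatorname{tr}e^{H_{j+1}}\right)&\overset{\text{(a)}}\le1+\eta\langle A_j,e^{H_j-\theta_jI}\rangle+\eta^2\\&\overset{\text{(b)}}\le1+\eta\langle A_j,X_j\rangle+\Gamma\eta^2\\&\overset{\text{(c)}}\le e^{\theta_{j+1}-\theta_j},\end{aligned}$$

where (a) uses (F2) and (9); (b) uses Lemma 4; and (c) uses $1+z\le e^z$. This completes the induction.

At $j=M$, the invariant gives

$$\eta\max_{U\in\mathcal S}\sum_j\langle A_j,U\rangle=[\lambda_{\max}(H_M)]_+\le\theta_M=\theta_0+\eta\sum_j\langle A_j,X_j\rangle+\Gamma.$$

Dividing by $\eta$ proves the regret bound. ∎

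The active set moves with $\theta_j$, so a record can become inactive long before it expires. The next lemma shows that little work is wasted in this way.

**Lemma 6 (Few live records).** *At any step, at most $C_M:=(\log M+7)(\log_2M+1)$ records are live. The sizes of all records ever created sum to at most $2MC_M$.*

*Proof.* Live records have distinct indices $a$. Fix a step and a power of two $k\le M$, and consider the live records with sizes in $[k,2k)$.

If $k=1$, they were all created at the current step. There are at most $\log M+3$ of them.

If $k\ge2$, take two of them, with indices $a,a'$ and creation steps $s,s'$. Then $|s-s'|<2k$. By (9), Lemma 2(ii) and (10),

$$\theta_{s'}\ge\lambda_{\max}(H_{s'})\ge a-3-2\eta\sqrt k\ge a-5.$$

Since $a'\in\mathcal W_{s'}$, it follows that $a'>a-\log M-6$. This holds for every ordered pair, so there are at most $\log M+7$ such records. Summing over $k$ proves the first claim.

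A record that is no longer live at the last step was live for exactly as many steps as its size. These sizes sum to at most $MC_M$. At most $C_M$ other records remain, and each has size at most $M$. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 give $X_j\in\mathcal S$ at every step. Thus each $x_{t,k}$, and each average $x_t$, lies in $\mathcal X$. With $\gamma=L=1$, inequality (5), Lemma 5 and (7) give

$$\mathrm{Reg}_T\le\sqrt T+\sqrt2(\theta_0+\Gamma)\sqrt{T/K}\le(1+\kappa)\sqrt T.$$

Undoing the rescaling multiplies the regret by $\gamma L$.

Creating a record of size $r$ takes $\tilde{\mathcal O}(ndr)$ operations, including the formation of its first $d$ rows. By Lemma 6, all records together take $\tilde{\mathcal O}(ndM)$ operations. Maintaining the data structure has the same cost by Lemma 2. The remaining work is $\tilde{\mathcal O}(nd)$ per inner step, since $\langle A_j,X_j\rangle$ depends only on the first $d$ rows of $X_j$. As $nd\le2N$ and $M=KT$, the total is $\tilde{\mathcal O}(NT/\kappa^2)$.

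The algorithm stores the data structure, at most $C_M$ records, and a constant number of other arrays of size $\mathcal O(N)$. This proves the memory bound. ∎

## 4 Computing the Windows

A symmetric matrix is in *factored form of width $k$* if it is stored as $Q\Lambda Q^\top$, where $\Lambda$ is diagonal and $Q\in\mathbb R^{n\times k}$ has orthonormal columns. The next two lemmas are versions of known tools [21, 22, 23]. Appendix A proves them in the model of Assumption 2.

**Lemma 7 (Rank-one update).** *Let $Z\in\mathbb S^n$ be in factored form of width $k$. Let $w\in\mathbb R^n$, $\sigma\in\{-1,1\}$, $\delta\in(0,1)$ and $B\ge\max\{1,\|Z\|_{\rm op},\|w\|\}$. A matrix $Z'$ in factored form of width at most $k+1$ with*

$$\|Z'-Z-\sigma ww^\top\|\le\delta$$

*can be computed in $\mathcal O(n(k+1)\log^2(2nB/\delta))$ operations.*

Call a matrix $uw^\top+wu^\top$ a *pair*. It equals $\frac12(u+w)(u+w)^\top-\frac12(u-w)(u-w)^\top$, so adding a pair takes two rank-one updates. In every use below, $B$ and $1/\delta$ are polynomial in $n$ and $M$.

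**Lemma 8 (Deterministic compression).** *Given $A\in\mathbb A$ and an integer $\ell\ge1$, one can compute in $\tilde{\mathcal O}(nd\ell)$ operations and $\tilde{\mathcal O}(nd)$ memory a list of at most $\min\{\ell,d\}$ pairs, each with $\|u\|=1$ and $\|w\|\le\|A\|$, whose sum $\tilde A$ satisfies*

$$\|A-\tilde A\|_{\rm op}\le\|A\|\sqrt{8\log_2(2n)/\ell}.$$

*Proof of Lemma 2.* Set

$$p=\lceil\log_2(2nM)\rceil,\qquad c=\frac1{8p},\qquad\delta=2^{-p}c.$$

**Maintaining an approximation.** We maintain $\hat H_j$ in factored form of width at most $2dp$, with

$$\|H_j-\hat H_j\|_{\rm op}\le c/2.\tag{13}$$

Start with $\hat H_0=0$. For $j\ge1$, let $k=k(j)$ be the largest power of two dividing $j$. Then $\|H_j-H_{j-k}\|\le\eta k\le\sqrt k$. Compress this difference by Lemma 8 with $\ell=128p^3k/c^2$. The resulting error is at most $c/(4p)$ in operator norm. Add the pairs to a copy of $\hat H_{j-k}$ by Lemma 7, with total error at most $c/(4p)$. The result is $\hat H_j$.

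The map $j\mapsto j-k(j)$ clears one binary digit, so it reaches zero in at most $p$ applications. Each link of this chain adds at most $c/(2p)$ to the error and $2d$ to the width. This proves (13) and the width bound.

Step $j$ takes $\tilde{\mathcal O}(nd\,k(j))$ operations, and $\sum_{j\le M}k(j)\le Mp$. The chain starting at $j+1$ consists of $j+1$ and part of the chain starting at $j$. It therefore suffices to store $H_i$ and $\hat H_i$ for $i$ on the current chain. This takes $\tilde{\mathcal O}(nd)$ memory.

**Answering a query.** Write $H=H_j$, and let $Z_0$ be a temporary copy of $\hat H_j$. We construct $Z_1,\dots,Z_p$. For $i=0,\dots,p$, put

$$R_i=H-Z_i,\qquad\tau_i=a-2+\frac i{2p},$$

and let $P_i=U_iU_i^\top$ be the spectral projector of $Z_i$ on $(\tau_i,\infty)$. Since $\tau_i>0$, the orthonormal columns of $U_i$ can be read from the factored form. We have

$$R_i-P_i^\perp R_iP_i^\perp=U_iW_i^\top+W_iU_i^\top,\qquad W_i=R_iU_i-\tfrac12U_i(U_i^\top R_iU_i).\tag{14}$$

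This is a sum of $\operatorname{rank}P_i$ pairs. For $i<p$, obtain $Z_{i+1}$ by adding them to $Z_i$ with total error at most $\delta$. Then

$$R_{i+1}=P_i^\perp R_iP_i^\perp+E_i,\qquad\|E_i\|\le\delta.\tag{15}$$

Return

$$F=\phi(Z_p-aI),\qquad r=\max\{1,\operatorname{rank}P_0,\dots,\operatorname{rank}P_p\}.$$

Since $\tau_p<a-1$, the rank of $F$ is at most $r$.

**Rank and cost.** By (13) and (15), $\|R_i\|_{\rm op}\le c/2+p\delta\le c$ for every $i$. Weyl's inequality shows that $H$ has at least $\operatorname{rank}P_i$ eigenvalues above $\tau_i-c\ge a-3$. This proves (ii). Because $a-3\ge1$, $\|H\|^2\le M$ and $\operatorname{rank}H\le2d$, it also gives $r\le\min\{M,2d\}$.

All widths are consequently at most $2dp+2rp\le6dp$. Each of the $p$ iterations computes (14) and makes at most $2r$ rank-one updates. This takes $\tilde{\mathcal O}(ndr)$ operations and $\tilde{\mathcal O}(nd)$ memory, which proves (iii).

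**Accuracy.** Let $\varepsilon_i=\|R_iP_i\|_{\rm op}$. The matrix in (14) equals $P_iR_i+P_i^\perp R_iP_i$, so its operator norm is at most $2\varepsilon_i$. Hence $\|Z_{i+1}-Z_i\|_{\rm op}\le2\varepsilon_i+\delta$. By (15) and (F3),

$$\varepsilon_{i+1}\le c\,\|P_i^\perp P_{i+1}\|_{\rm op}+\delta\le2pc\,(2\varepsilon_i+\delta)+\delta=\frac{\varepsilon_i}2+\frac{5\delta}4.$$

Since $\varepsilon_0\le c$, we get $\varepsilon_p\le2^{-p}c+5\delta/2\le4\delta$.

Define $H'=Z_p+P_p^\perp R_pP_p^\perp$. Then

$$\|H-H'\|\le2\sqrt n\,\varepsilon_p\le8\sqrt n\,\delta\le\eta.$$

Both $H'$ and $Z_p$ commute with $P_p$, and they agree on its range. On the orthogonal complement, the eigenvalues of both are at most $\tau_p+c<a-1$. Thus $\phi(H'-aI)=\phi(Z_p-aI)=F$, and (F1) proves (i). ∎

## 5 Conclusions and Open Problems

On the nuclear norm ball and the spectrahedron, the regret bound of projected subgradient descent can be attained, up to a factor arbitrarily close to one, in nearly linear amortized time per round. The iterates stay feasible, so functional constraints can be handled without extending any function beyond $\mathcal X$. The lower bounds of [6, 7, 8] do not apply, because the algorithm uses the spectral structure of the set.

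The result is a complexity bound in exact arithmetic. Its logarithmic factors and constants are large, and we make no claim about practical speed. A finite-precision analysis is not given here. It would need a stable substitute for the exact Cauchy products, such as the fast multipole method.

Three questions remain. Can the time bound be made to hold in every round? Can strongly convex losses be handled with logarithmic regret at the same cost? Finally, can the Frobenius bound on the subgradients be weakened to an operator norm bound? The estimates (10) and (11) both rely on the Frobenius bound.

## Appendix A: Remaining Proofs

*Proof of Lemma 7.* The case $w=0$ is trivial. By negating $Z$ if necessary, assume $\sigma=1$. If $w$ is outside the range of $Q$, append its normalized orthogonal component to $Q$ and a zero to $\Lambda$. Let $k\le n$ now denote the new width, and write $w=Qz$. It remains to diagonalize a matrix close to $\Lambda+zz^\top$.

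Put $\xi=\delta/(Cn^2B^2)$ for a large absolute constant $C$. Sort the diagonal entries $\lambda_i$ increasingly and add $i\xi$ to the $i$-th. Move each $z_i$ by at most $\xi$ so that $|z_i|\ge\xi$. These changes alter $\Lambda+zz^\top$ by $\mathcal O(n^2B\xi)$. Now $\lambda_{i+1}-\lambda_i\ge\xi$ and $\|z\|\le2B$.

The eigenvalues $\mu_1,\dots,\mu_k$ of $\Lambda+zz^\top$ are the roots of

$$1+\sum_{i=1}^k\frac{z_i^2}{\lambda_i-\mu}=0.$$

There is one root in each interval $(\lambda_l,\lambda_{l+1})$ and one in $(\lambda_k,\lambda_k+\|z\|^2]$. The left side is increasing on each of these intervals. If $\lambda_i$ is the pole nearest to $\mu_l$, all other poles are at distance at least $\xi/2$ from $\mu_l$. The equation then gives $\xi^2/|\lambda_i-\mu_l|\le1+8B^2/\xi$. So every root is at distance at least $\xi^3/(9B^2)$ from every pole.

Bisection therefore finds, in $\mathcal O(k^2\log(2nB/\delta))$ operations, numbers $\hat\mu_l$ such that each $\hat\mu_l-\lambda_i$ approximates $\mu_l-\lambda_i$ with relative error at most $\xi/(2k)$. In particular, the $\hat\mu_l$ are distinct.

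Evaluating the characteristic polynomial at $\lambda_i$ gives

$$z_i^2=\frac{\prod_l(\mu_l-\lambda_i)}{\prod_{l\ne i}(\lambda_l-\lambda_i)}.$$

Following [21], define $\hat z_i$ by this formula with $\hat\mu_l$ in place of $\mu_l$, and with the sign of $z_i$. Then $|\hat z_i-z_i|\le\xi|z_i|$. The polynomials $\det(\Lambda+\hat z\hat z^\top-\mu I)$ and $\prod_l(\hat\mu_l-\mu)$ have the same leading coefficient and agree at the $k$ points $\lambda_i$, so they coincide. Thus the $\hat\mu_l$ are the exact eigenvalues of $\Lambda+\hat z\hat z^\top$. Its orthogonal eigenvector matrix $V$ has columns proportional to $(\hat z_i/(\lambda_i-\hat\mu_l))_i$.

Return $Z'=(QV)\operatorname{diag}(\hat\mu)(QV)^\top$. The total error is $\mathcal O(n^2B^2\xi)$, which is at most $\delta$ for large enough $C$.

Up to two diagonal scalings, computable in $\mathcal O(k^2)$ operations, $V$ is the Cauchy matrix with entries $1/(\lambda_i-\hat\mu_l)$. A $k\times k$ Cauchy matrix with distinct nodes can be multiplied by a vector exactly in $\mathcal O(k\log^2(2k))$ operations [22]. Applying this to each of the $n$ rows of $Q$ gives the stated cost. ∎

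*Proof of Lemma 8.* Write $A=S+S^\top$, where $S$ is zero outside its first $d$ rows and those rows are $(\frac12A_{11}\ \ A_{12})$. Then $\|S\|\le\|A\|$. Regard $S$ as a $d\times n$ matrix.

It suffices to find an orthonormal basis $(u_i)$ for the range of a projector $\Pi$ of rank at most $\min\{\ell,d\}$ such that

$$\|\Pi^\perp S\|_{\rm op}^2\le2\log_2(2n)\|S\|^2/\ell.\tag{16}$$

The required pairs are then formed from $u_i$, padded with zeros, and $w_i=S^\top u_i$.

If $\ell\ge d$, take $\Pi=I$. Otherwise pad $S$ with zero columns until it has $\ell2^b$ columns, with $b$ minimal. Then $2^b<2n/\ell$. We halve the number of columns $b$ times, as follows.

Split the current columns into groups of $2\ell$, and consider one group $D\in\mathbb R^{d\times2\ell}$. Starting from the zero matrix in factored form of width $2\ell$, add the outer products of the $d$ rows of $D/\|D\|$ by Lemma 7, with total error at most $1/\ell$. This takes $\tilde{\mathcal O}(d\ell^2)$ operations. It produces an orthogonal matrix $V$ such that the off-diagonal part of $(DV)^\top DV$ has norm at most $\|D\|^2/\ell$. If $D=0$, simply take $V=I$.

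Let $D''$ consist of the $\ell$ shortest columns of $DV$, and $D'$ of the others. Each column of $D''$ has squared length at most $\|D\|^2/\ell$. Therefore

$$DD^\top=D'D'^\top+D''D''^\top,\qquad\|D''\|_{\rm op}^2\le2\|D\|^2/\ell.$$

Replace $D$ by $D'$ in every group.

The Frobenius norm of the current matrix never increases. Hence one halving changes its $d\times d$ Gram matrix by at most $2\|S\|^2/\ell$ in operator norm. The final matrix $S'$ has $\ell$ columns and satisfies $\|SS^\top-S'S'^\top\|_{\rm op}\le2b\|S\|^2/\ell$.

Let $\Pi$ project onto the range of $S'$, with a basis obtained by Gram-Schmidt. Then $\Pi^\perp S'=0$, and (16) follows. Fewer than $2n/\ell$ groups are processed in total, so the cost is $\tilde{\mathcal O}(nd\ell)$. All intermediate matrices have $\mathcal O(nd)$ entries. ∎

### A.1 Proof of Theorem 2

By (8) and the Cauchy-Schwarz inequality, $\|g_t\|\le1$. Theorem 1 gives

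$$\sum_{t=1}^T\langle g_t,x_t-x^*\rangle\le2\gamma\sqrt T.$$

Let $\bar g_t$ be the conditional mean of $g_t$ given the history before the $t$-th query. Since $|\langle g_t,x_t-x^*\rangle|\le2\gamma$, the Azuma-Hoeffding inequality shows that, with probability at least $1-\zeta$,

$$\sum_{t=1}^T\langle\bar g_t,x_t-x^*\rangle\le2\gamma\sqrt T+\gamma\sqrt{8T\log(1/\zeta)}=T\epsilon_T.\tag{17}$$

With exact subgradients, $\bar g_t=g_t$ and the second term is unnecessary.

In a productive round, $\langle\bar g_t,x_t-x^*\rangle\ge(f(x_t)-f(x^*))/L$. In any other round, $h_i(x^*)\le0$ gives

$$\langle\bar g_t,x_t-x^*\rangle\ge\frac1{Gv_t}\sum_{i=1}^m[h_i(x_t)]_+\left(h_i(x_t)-h_i(x^*)\right)\ge\frac{v_t}G>\epsilon_T.$$

Thus (17) forces the set $\mathcal I$ of productive rounds to be nonempty, and

$$\sum_{t\in\mathcal I}\left(f(x_t)-f(x^*)\right)\le|\mathcal I|\,L\epsilon_T.$$

Convexity of $f$ proves the objective bound. The function $x\mapsto\|[h(x)]_+\|_2$ is convex and is at most $G\epsilon_T$ at each productive iterate, which proves the violation bound. Feasibility of the queries and the operation count follow from Theorem 1. ∎
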